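# Stochastic Dual Space Preconditioning Needs an Ellipsoidal Preconditioner, a Half Batch or the Full Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when stochastic dual space preconditioned gradient descent can be relied on to train an overparameterized linear model. The method applies $\nabla K$ to the gradient of a random batch of $B$ out of $n$ samples. Let $K$ be even, smooth and strongly convex on bounded sets. For scalar outputs, we prove that the method converges on every interpolation problem if and only if $K$ is a function of an inner-product norm, or $B=n/2$, or $B=n$. For every other $K$ and $B$, including $B=n-1$, the Huber loss diverges on an open set of data matrices at every step size. On least squares, the iterates then admit no bound uniform in the step size.

Functions of an inner-product norm are also the only preconditioners whose full-batch limit is independent of the step size, and the only ones whose limit is selected by a regularizer. For matrix weights, we show that smoothed spectral descent converges on least squares at every batch size. Finally, we show that Adam can diverge on overparameterized least squares at every batch size other than $n/2$ and $n$.

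## I. Introduction

Many optimizers pass the gradient through a nonlinearity before taking a step. Clipping and smoothed versions of sign descent and spectral descent fit the framework of Maddison et al. [2], in which the nonlinearity is the gradient of a convex function $K$. In practice it acts on a mini-batch gradient:
$$W_t=W_{t-1}-\eta\,\nabla K\big(\nabla\mathcal L_{b_t}(W_{t-1})\big),\qquad \mathcal L_b=\frac1B\sum_{i\in b}\mathcal L_i. \tag{1}$$
Here $\mathcal L_i$ is the loss of sample $i$, and the $b_t$ are independent, uniformly distributed $B$-element subsets of $\{1,\dots,n\}$.

A nonlinear function of an unbiased gradient estimate is generally biased. Overparameterization gives reason to hope that this is harmless, because all batch gradients vanish at an interpolating point. This is why SGD converges there with a constant step size [3].

Ghane, Akhtiamov and Hassibi [1] confirmed this hope for linear models in two cases: general $K$ with the full batch, and isotropic $K$ with any batch size. They also gave a nonisotropic example whose limit depends on $\eta$. They left open whether the stochastic method converges for nonisotropic $K$, and how the nonisotropic limit can be characterized.

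We answer the first question for scalar outputs. Up to a linear change of variables, exactly one case must be added to those of [1], namely $B=n/2$. For the second question, we show that no characterization by a regularizer exists unless $K$ is isotropic after such a change of variables.

### A. Related Work

**Counterexamples.** Dasgupta and Johnson [4] showed that the sign-sign adaptive filter can diverge. Sethares [5] proved local instability for a large class of single-sample filters with a nonlinear data function. Karimireddy et al. [6] gave least-squares problems on which signSGD with batch size one is stuck. These are the closest negative results, and they concern entrywise nonlinearities with one sample per step. We treat every $K$ and every pair $(n,B)$.

**Symmetric noise.** Nonlinear stochastic methods are known to converge when the gradient noise is assumed symmetric [7], [8]. Stochastic dual space preconditioning is also studied in [9]. Our half-batch result combines the symmetric-noise mechanism with the complementarity of half samples, which is classical in statistics [10]. Our main work is to prove that there are no further exceptions.

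**Adam.** Non-convergence examples for Adam [11] appear in [12], [13], [14]. In those examples, the sample losses either lack a common minimizer or are not all convex.

**Implicit bias and geometry.** Gunasekar et al. [15] showed by example that steepest descent need not reach the minimum-norm interpolator. Mini-batch effects in classification are studied in [16]. Our key proposition is akin to characterizations of inner product spaces by the location of Fermat–Weber points [17], [18]. The additional difficulty here is that the $\binom nB$ batch means cannot be placed independently.

### B. Contributions

1. We classify the preconditioners and batch sizes for which (1) always converges (Theorems 1 and 2).
2. We prove convergence for half batches, and for spectral preconditioners on least squares at every batch size (Theorem 3).
3. We classify the preconditioners that have an implicit bias in the usual sense (Theorem 4).
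4. We show that Adam can diverge on overparameterized least squares (Theorem 5).

## II. Notations and Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|Z\|_A^2=\langle Z,AZ\rangle$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. Throughout, $1\le B\le n<d$ and $F=\nabla K$. Weights lie in $\mathbb R^{d\times k}$, and we use lowercase letters when $k=1$.

**Definition 1 (Problem).** A *problem* consists of a matrix $X\in\mathbb R^{n\times d}$ of rank $n$ with rows $x_i^T$, labels $Y\in\mathbb R^{n\times k}$, and losses
$$\mathcal L_i(W)=\sum_j\ell_{ij}\big((XW-Y)_{ij}\big),\qquad \mathcal L=\frac1n\sum_i\mathcal L_i.$$
Each $\ell_{ij}$ is convex, has an $M$-Lipschitz derivative, is strongly convex near $0$, and satisfies $\ell_{ij}(0)=\ell_{ij}'(0)=0$.

Examples are least squares, $\ell(r)=r^2/2$, and the Huber loss, $\ell'(r)=\max(-1,\min(r,1))$. We put
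$$\mathcal M=\{W:XW=Y\},\qquad \mathcal S=\{X^T\Lambda:\Lambda\in\mathbb R^{n\times k}\}.$$
Let $\sigma_1$ and $\sigma_n$ be the largest and smallest eigenvalues of $XX^T$. Each $\nabla\mathcal L_b$ is Lipschitz with constant $\tilde M_B=M\sigma_1/B$.

**Assumption 1.** $K$ is convex and even, $K(0)=0$, $K>0$ elsewhere, and $F$ is $L_K$-Lipschitz.

This assumption is always in force. It implies that $K$ is coercive, $F$ is odd, and
$$\langle F(Z),Z\rangle\ge K(Z),\qquad \|F(Z)\|^2\le L_K\langle F(Z),Z\rangle. \tag{2}$$
The next assumption is used only where stated.

**Assumption 2.** $K$ is strongly convex on every ball.

**Definition 2.** $K$ is *ellipsoidal* if $K(Z)=\psi(\|Z\|_A)$ for some function $\psi$ and some positive definite $A\in\mathbb R^{d\times d}$. It is *left-invariant* if $K(OZ)=K(Z)$ for every orthogonal $O\in\mathbb R^{d\times d}$.

The isotropic preconditioners of [1] are the ellipsoidal ones with $A=I$.

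**Definition 3 (Drift).** Let $k=1$. For any matrix $X$ with rows $x_1^T,\dots,x_n^T$, put
$$x_b=\frac1B\sum_{i\in b}x_i,\qquad D(X)=\mathbb E_b\,F(x_b).$$

**Definition 4 (Flat subspace).** Let $k=1$ and let $V\subset\mathbb R^d$ be a subspace. For $z\in V$, write $F(z)=f(z)+N(z)$ with $f(z)\in V$ and $N(z)\in V^\perp$. We call $V$ *flat* if $N=\Gamma f$ for some linear map $\Gamma:V\to V^\perp$.

**Fact 1 (Kakutani [19]).** Let $d\ge3$. If every two-dimensional subspace of a normed space $\mathbb R^d$ is the range of a linear projection of norm one, then the norm comes from an inner product.

## III. Main Results

The divergence results for (1) rest on the following property of the drift.

**Proposition 1.** Let $k=1$. Suppose that $K$ is not ellipsoidal and $B\notin\{n/2,n\}$. Then there are matrices $X_-,X_0\in\mathbb R^{n\times d}$ of rank $n$ such that
$$X_-D(X_-)<0,\qquad X_0D(X_0)=0,\qquad D(X_0)\ne0.$$

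Thus, if the sample gradients are the rows of $X_-$, the expected step is an ascent direction for every sample at once.

### A. The Classification

**Theorem 1.** Let $k=1$, let Assumption 2 hold, and fix $n$ and $B$. The following are equivalent for (1).

I) For every problem and every $w_0$, the probability that $w_t$ converges to a point of $\mathcal M$ tends to $1$ as $\eta\to0$.

II) For every least-squares problem and every $w_0$,
$$\lim_{C\to\infty}\limsup_{\eta\to0}\mathbb P\Big(\sup_t\|w_t\|>C\Big)=0.$$

III) $K$ is ellipsoidal, or $B=n/2$, or $B=n$.

The next two theorems give the quantitative statements behind this equivalence.

**Theorem 2 (Divergence).** Let $k=1$. Suppose that $K$ is not ellipsoidal and $B\notin\{n/2,n\}$.

I) *Huber loss.* For each $X$ in a nonempty open set of rank-$n$ matrices, there are $\lambda,\gamma>0$ with the following property. Let $R,\eta>0$ and $Xw_0-y\ge(1+R)\mathbf 1$. Run (1) with any step sizes $\eta_t\in[0,\eta]$, where $\eta_t$ may depend on $b_1,\dots,b_{t-1}$. With probability at least $1-ne^{-\lambda R/\eta}$,
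$$Xw_t-y\ge\Big(1+\gamma\sum_{s\le t}\eta_s\Big)\mathbf 1\quad\text{for all }t.$$

II) *Least squares.* There are a rank-$n$ matrix $X$ and a nonzero $D\in\ker X$ such that, if $Xw_0-y=\mathbf 1$, then for every $T>0$,
$$\mathbb E\max_{t\le T/\eta}\|w_t-(w_0-t\eta D)\|^2\le C_T\,\eta.$$

**Remark 1.** Reliability is not monotone in the batch size. A nonellipsoidal preconditioner is safe at $B=n/2$ and unsafe at every $B$ strictly between $n/2$ and $n$. This holds however close $K$ is to $\frac12\|\cdot\|^2$.

**Remark 2.** In part II, the loss stalls while the weights travel along $\ker X$. This excludes both a bound on the iterates and a rate $C(1-c\eta)^t$ with constants independent of $\eta$. Hence neither conclusion of [1, Theorem 2] extends to these cases.

### B. Convergent Cases

Let $W_A$ be the point of $\mathcal M$ closest to $W_0$ in the norm $\|\cdot\|_{A^{-1}}$. In particular, $W_I$ is the limit of gradient descent.

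**Theorem 3 (Convergence).** Let $k\ge1$, and fix a problem and $W_0$.

I) Let Assumption 2 hold, $B\in\{n/2,n\}$ and $\delta\in(0,1)$. There are $c,C,\eta_0>0$ such that, for each $\eta\le\eta_0$, some event $\mathcal E$ of probability at least $1-\delta$ satisfies
$$\mathbb E[1_{\mathcal E}\mathcal L(W_t)]\le(1-c\eta)^t\mathcal L(W_0),\qquad \mathbb E\Big[1_{\mathcal E}\sum_t\|W_{t+1}-W_t\|\Big]\le C.$$
If $K$ and the $\ell_{ij}$ are globally strongly convex, one can take $\delta=0$.

II) Let $K$ be ellipsoidal, and let $\kappa_A$ be the condition number of $A$. For every $B$ and $\eta\le1/(\kappa_AL_K\tilde M_B)$, the distance $\|W_t-W_A\|_{A^{-1}}$ is nonincreasing and tends to $0$ almost surely.

III) Let $K$ be left-invariant and let the problem be least squares. Then the conclusion of II holds with $A=I$. If $K$ is also $m$-strongly convex on the centered ball of radius $\tilde M_B\|W_0-W_I\|$, then
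$$\mathbb E\|W_t-W_I\|^2\le(1-\eta m\sigma_n/n)^t\,\|W_0-W_I\|^2.$$

**Remark 3.** For $k\ge2$, a left-invariant $K$ need not be ellipsoidal. The restriction to $k=1$ in Theorem 1 is therefore necessary.

### C. Implicit Bias

**Theorem 4.** Let $k=1$ and $d\ge3$, and let Assumption 2 hold. Consider full-batch training on least-squares problems with any $n<d$, and denote the limit by $w_\infty(\eta)$. The following are equivalent.

I) $K$ is ellipsoidal.

II) For every problem and every bounded set of initializations, there is $\eta_0>0$ such that, from each of these initializations, $w_\infty(\eta)$ is constant on $(0,\eta_0]$.

III) The limit $\lim_{\eta\to0}w_\infty(\eta)$, which always exists, depends only on $w_0$ and $\mathcal M$.

In particular, if $K$ is not ellipsoidal, no regularizer $\mathcal R(w,w_0)$ has the small-step limit as its unique minimizer over $\mathcal M$ for all data.

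### D. Adam

Adam uses the entrywise update $w_t=w_{t-1}-\eta\,\hat m_t/(\sqrt{\hat v_t}+\epsilon)$. Here $\hat m_t$ and $\hat v_t$ are bias-corrected exponential averages of the batch gradients and their squares, with parameters $\beta_1,\beta_2\in[0,1)$.

**Theorem 5.** Let $k=1$ and $B\notin\{n/2,n\}$. Suppose that $\beta_1^2<\beta_2$ or $\beta_1=\beta_2=0$. There is $\delta$ with $0<|\delta|<1$ such that the following holds for
$$X=[\,Q\ \ 0\,],\qquad Q=(n+\delta)I_n-\mathbf 1\mathbf 1^T.$$
For all $\eta,\epsilon>0$, Adam on least squares with $w_0=0$ and $y=-R\mathbf 1$ satisfies
$$\lim_{R\to\infty}\mathbb P\big(\mathcal L(w_t)\to\infty\big)=1.$$

**Remark 4.** The default values $(0.9,0.999)$ are covered. The data depend on $(\beta_1,\beta_2)$, so there is no conflict with results that choose $\beta_2$ after the problem [13]. The form of $Q$ is modelled on the periodic example of [4].

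## IV. Examples and Discussion

**1) Entrywise preconditioners.** Let $K(z)=\sum_j\phi(z_j)$. If $K$ is ellipsoidal, invariance under signed permutations forces $A\propto I$. Then $\phi'(s)/s$ is constant. Theorem 2 therefore applies to every nonquadratic $\phi$ allowed by Assumption 1. This includes entrywise clipping and the Adam-like choice $\phi'(s)=s/(\epsilon+|s|)$ of [1]. The columns of $W$ evolve separately, so the failure occurs for every $k$.

For a concrete Adam-like instance, take $n=3$ and pad with zero columns. As $\epsilon\to0$:

- with $B=1$, the matrix $4I-\mathbf 1\mathbf 1^T$ gives $XD(X)\to-\frac13\mathbf 1$;
- with $B=2$, the matrix $\frac52I-\mathbf 1\mathbf 1^T$ gives $XD(X)\to-\frac16\mathbf 1$.

**2) Steepest descent.** Theorem 2 applies to $K=\frac12\|\cdot\|_p^2$ for $2<p<\infty$. No second derivative at the origin is needed.

**3) Spectral preconditioners.** The smoothed matrix elastic-net of [1] has
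$$F(Z)=Z(Z^TZ+\epsilon_1I)^{-1/2}+\epsilon_2Z.$$
For $\epsilon_2=0$, this is smoothed Muon without momentum. The function $K$ is left-invariant, so on least squares the method reaches $W_I$ at every batch size.

This depends on the form $XW$ of the model. A model with scalar predictions $\langle X_i,W\rangle$, as in matrix sensing, is the case $k=1$ on the space of matrices. If both matrix dimensions are at least two, this $K$ is not ellipsoidal there. Indeed, its symmetries would force it to be isotropic, whereas $F(Z)$ is not always parallel to $Z$. Theorem 2 then applies.

## V. Outline of the Proofs

### A. Outline of the Proof of Proposition 1

We first look for vectors in a plane $V$ whose drift is nonzero and perpendicular to $V$. If there are none, $F$ satisfies a family of functional equations on $V$.

Configurations with one exceptional sample show that the relative deviation of $V$ from flatness repeats at arbitrarily small scales. Configurations with two exceptional samples show that any nonzero deviation at a small scale forces a strictly larger one. The maximal deviation is therefore zero. Both steps degenerate exactly at $B=n/2$. If all planes are flat, Fact 1 makes $K$ ellipsoidal.

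We then lift the planar configuration to linearly independent data by a partial minimization.

### B. Outline of the Proofs of the Theorems

When the residuals are large, the Huber gradients are constant, so the residual is a random walk with outward drift. Adam is analyzed similarly, because its update is almost invariant under scaling of the residual. For half batches, each batch is paired with its complement. Theorem 4 reduces again to the flatness of planes.

## VI. Conclusion

For scalar outputs and even preconditioners, interpolation protects the stochastic method only in the three cases of Theorem 1. Our counterexamples concern worst-case data. Three questions remain open: the classification for $k\ge2$, the case of preconditioners that are not even, and which $K$ can fail to converge on least squares at a fixed small step size. For general $K$, we proved that last kind of failure for the Huber loss.

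## Appendix

### A. Proof of Theorem 1

If III holds, Theorem 3.I or 3.II gives both I and II. In the former case, the path has finite length and the loss tends to zero almost surely on $\mathcal E$. Markov's inequality gives II.

If III fails, Theorem 2.I with $R=1$ and $\eta\to0$ contradicts I. Theorem 2.II shows that $\sup_t\|w_t\|\to\infty$ in probability as $\eta\to0$, which contradicts II. ∎

### B. Proof of Theorem 2

**Part I.** By Proposition 1 and continuity, the rank-$n$ matrices with $XD(X)<0$ form a nonempty open set. Fix one, and put $r_t=Xw_t-y$.

While $r_{t-1}\ge\mathbf 1$, the batch gradient equals $x_{b_t}$. Hence
$$r_t=r_{t-1}+\eta_t\xi_t,\qquad \xi_t=-XF(x_{b_t}).$$
The $\xi_t$ are bounded and i.i.d., and their mean has positive entries. Let $\gamma=\frac12\min_i\mathbb E\xi_{t,i}$. Choose $\lambda>0$ so that $\mathbb E e^{-\lambda'(\xi_{t,i}-\gamma)}\le1$ for all $i$ and all $\lambda'\in[0,\lambda]$. Then
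$$\exp\Big(-\frac\lambda\eta\sum_{s\le t}\eta_s(\xi_{s,i}-\gamma)\Big)$$
is a nonnegative supermartingale starting at $1$. It ever exceeds $e^{\lambda R/\eta}$ with probability at most $e^{-\lambda R/\eta}$. Outside these $n$ events, the claim follows by induction on $t$.

**Part II.** Take $X=X_0$ and $D=D(X_0)$. The point $\bar w_t=w_0-t\eta D$ has residual $\mathbf 1$, so $\nabla\mathcal L_b(\bar w_t)=x_b$. With $S_t=\sum_{s\le t}(F(x_{b_s})-D)$, we obtain
$$\|w_t-\bar w_t\|\le\eta L_K\tilde M_B\sum_{s<t}\|w_s-\bar w_s\|+\eta\|S_t\|.$$
Gronwall's inequality gives
$$\max_{t\le T/\eta}\|w_t-\bar w_t\|\le\eta\, e^{L_K\tilde M_BT}\max_{t\le T/\eta}\|S_t\|.$$
The terms of $S_t$ are bounded, centered and independent. Doob's inequality gives $\mathbb E\max_{t\le T/\eta}\|S_t\|^2=O(T/\eta)$. ∎

### C. Proof of Theorem 3

**Part I.** Let $\Omega=\{\mathcal L\le\mathcal L(W_0)/\delta\}$. Write $G=\nabla\mathcal L(W)$ and $G_b=\nabla\mathcal L_b(W)$. Residuals and batch gradients are bounded on $\Omega$. Choose $m>0$ so that $K$ is $m$-strongly convex on a centered ball containing all these $G_b$. Choose $\mu>0$ so that $(\ell_{ij}')^2\ge2\mu\ell_{ij}$ at all these residuals.

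If $B=n/2$, the complement $b^c$ has the same law as $b$, and $G_b+G_{b^c}=2G$. Since $F$ is odd,
$$\langle G,\mathbb EF(G_b)\rangle=\tfrac14\mathbb E\big\langle G_b+G_{b^c},\,F(G_b)-F(-G_{b^c})\big\rangle\ge m\|G\|^2.$$
The same lower bound is immediate for $B=n$.

Write $G=X^T\Lambda/n$, where $\Lambda$ is the matrix of the derivatives $\ell'_{ij}$. Then
$$\mathbb E\|G_b\|^2\le\frac{\sigma_1}{Bn}\|\Lambda\|^2\le\frac{2\sigma_1}{\sigma_n}\|G\|^2,\qquad \|G\|^2\ge\frac{2\mu\sigma_n}{n}\mathcal L(W).$$
Let $\eta\le m\sigma_n/(2\sigma_1\tilde M_nL_K^2)$ and $c=m\mu\sigma_n/n$. By smoothness of $\mathcal L$, one step from $W\in\Omega$ satisfies
$$\mathbb E\mathcal L(W^+)\le\mathcal L(W)-\tfrac12\eta m\|G\|^2\le(1-c\eta)\mathcal L(W). \tag{3}$$

Let $\tau$ be the exit time from $\Omega$, and let $\mathcal E=\{\tau=\infty\}$. The stopped loss is a nonnegative supermartingale, so $\mathbb P(\mathcal E)\ge1-\delta$. Iterating (3) gives $\mathbb E[1_{\tau>t}\mathcal L(W_t)]\le(1-c\eta)^t\mathcal L(W_0)$.

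Since $\|G_b\|^2\le2\tilde M_B\mathcal L_b\le4\tilde M_B\mathcal L$, each step has length $O(\eta\sqrt{\mathcal L(W_t)})$. Summing proves the length bound. Under global strong convexity, take $\Omega$ to be the whole space.

**Parts II and III.** Put $\Delta=W-W_A$ and $G=\nabla\mathcal L_b(W)$, with $A=I$ in part III. We first show that
$$A^{-1}F(G)\in\mathcal S,\qquad \langle\Delta,A^{-1}F(G)\rangle\ge\frac{\langle G,F(G)\rangle}{\|A\|_{\rm op}\tilde M_B}. \tag{4}$$
In part II, $F(G)$ is a nonnegative multiple of $AG$. So (4) follows from the cocoercivity bound $\langle\Delta,G\rangle\ge\|G\|^2/\tilde M_B$.

In part III, $G=H\Delta$ with $H=\frac1B\sum_{i\in b}x_ix_i^T$. Let $\Pi$ be the orthogonal projector onto the range of $H$. The reflection $2\Pi-I$ fixes $G$, so it fixes $F(G)$. Thus $F(G)\in\mathcal S$ and $\langle\Delta,F(G)\rangle=\langle H^\dagger G,F(G)\rangle$.

Suppose $K_m=K-\frac m2\|\cdot\|^2$ is convex on a centered ball containing $G$, where $m=0$ is allowed. For $P\succeq0$ and small $s>0$, the contraction $I-sP$ is a convex combination of orthogonal matrices. Hence $K_m((I-sP)G)\le K_m(G)$. Differentiating at $s=0$ gives
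$$\langle PG,F(G)\rangle\ge m\langle PG,G\rangle. \tag{5}$$
Taking $m=0$ and $P=H^\dagger-\Pi/\tilde M_B$ proves (4).

We now use the distance argument of [1, Theorem 2]. Expanding the square and using (2), (4) and the bound on $\eta$ gives
$$\|\Delta^+\|_{A^{-1}}^2\le\|\Delta\|_{A^{-1}}^2-\eta\langle\Delta,A^{-1}F(G)\rangle. \tag{6}$$
By (2), (4) and Jensen's inequality, $\sum_t\mathbb EK(\nabla\mathcal L(W_t))<\infty$. Therefore $\nabla\mathcal L(W_t)\to0$ and $XW_t\to Y$ almost surely. Both $W_t$ and $W_A$ lie in $W_0+A\mathcal S$, on which $X$ is injective. Hence $W_t\to W_A$.

For the rate in part III, (5) with $P=H^\dagger$ gives $\langle\Delta,F(G)\rangle\ge m\langle\Delta,G\rangle$. Since $\Delta\in\mathcal S$, we have $\mathbb E_b\langle\Delta,G\rangle\ge(\sigma_n/n)\|\Delta\|^2$. Substitute this into (6). ∎

### D. Proof of Theorem 4

Statement I implies the others by Theorem 3.II. By Lemma 1 below, it suffices to show that II and III each make every plane flat.

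Let $V$ be the row space of $X$, and let $H=X^TX/n$ act on $V$. Every positive definite $H$ on $V$ can be realized without changing $\mathcal M$. Fix $w_*\in\mathcal M$, and let $e_t$ be the $V$-component of $w_t-w_*$. Then $e_{t+1}=e_t-\eta f(He_t)$. The $V^\perp$-component of $w_0-w_\infty(\eta)$ is
$$\Psi_\eta(e_0)=\eta\sum_{t\ge0}N(He_t).$$
By (3), $\|e_t\|\le C\exp(-c\eta t/2)\|e_0\|$ for bounded $e_0$ and small $\eta$. Convergence of Euler's method and dominated convergence give
$$\Psi_\eta(e_0)\to\Psi(e_0)=\int_0^\infty N(He(s))\,ds,\qquad \dot e=-f(He).$$
By strong monotonicity of $f$, this flow contracts $\|\cdot\|_H$ exponentially on each sublevel set of the loss. Hence $\Psi$ is locally Lipschitz, and $\Psi(0)=0$.

**III implies I.** Let $V$ be a plane. By III, $\Psi$ does not depend on $H$. Take $e\ne0$ at which $\Psi$ is differentiable. Differentiating along the flow gives $N(He)=\Psi'(e)f(He)$ for every $H$. The vectors $He$ fill an open half-plane. By oddness and continuity, $V$ is flat.

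**II implies I.** On bounded sets we now have $\Psi_\eta=\Psi$ for all small $\eta$. Consequently,
$$\Psi\big(e-\eta f(He)\big)=\Psi(e)-\eta N(He),\qquad 0\le\eta\le\eta_0, \tag{7}$$
with $\eta_0$ uniform for bounded $e$. In particular, $\Psi$ is affine on each of these segments.

First take $n=1$. The interiors of the segments cover each open half-line, so $\Psi$ is affine there. By (7), $F(sz)$ is a positive multiple of $F(z)$ for all $s>0$ and all $z\ne0$ in $\mathbb R^d$.

Next take $n=2$, fix $s>0$, and write $F(sHe)=s\tau F(He)$. Assumptions 1 and 2 bound $\tau$ above and away from zero for bounded $e$. Applying (7) at $se$ with step $\eta/\tau$ shows that $\Psi(s\,\cdot)/s$ also satisfies (7) for small $\eta$. Its difference from $\Psi$ is constant along trajectories and tends to zero. Thus $\Psi$ is positively homogeneous.

Given $z\in V\setminus\{0\}$, choose $H$ so that $e=H^{-1}z$ is not parallel to $f(z)$. For small $\varepsilon>0$, the segment in (7) starting at $e+\varepsilon f(z)$ crosses the ray through $e$ transversally. By homogeneity, $\Psi$ agrees with a linear map $\Gamma_z$ on an open sector containing $e$. Then (7) gives $N=\Gamma_zf$ near $z$.

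The map $f$ is continuous and injective, hence open, so $\Gamma_z$ is locally constant in $z$. Since $V\setminus\{0\}$ is connected, $V$ is flat. ∎

### E. Proof of Theorem 5

Only the first $n$ weights move. At residual $r$, their batch gradient has entries
$$g_j(r,b)=\frac1B\Big((n+\delta)r_j1_{j\in b}-\sum_{i\in b}r_i\Big).$$
At $r=\mathbf 1$, this equals $\alpha=(n+\delta-B)/B>0$ if $j\in b$, and $-1$ otherwise.

Let $a_l=(1-\beta_1)\beta_1^l$ and $c_l=(1-\beta_2)\beta_2^l$, with $0^0=1$. For independent batches $b'_l$, define entrywise
$$\Phi(r)=\mathbb E\,\frac{\sum_{l\ge0}a_l\,g(r,b'_l)}{\big(\sum_{l\ge0}c_l\,g(r,b'_l)^2\big)^{1/2}}. \tag{8}$$
Near $\mathbf 1$, the entries of $g$ stay away from zero. So $\Phi$ is smooth there. It is also homogeneous of degree zero and permutation equivariant.

**Step 1: outward drift.** Write $\Phi(\mathbf 1)=\varphi\mathbf 1$. For $\delta=0$, condition the $l$th numerator term on all other batches. This gives
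$$\varphi=\frac{n-B}{n}\sum_la_l\,\mathbb E\Big[(\zeta_l+c_l\alpha^2)^{-1/2}-(\zeta_l+c_l)^{-1/2}\Big],$$
where $\zeta_l$ is the sum under the square root in (8) with term $l$ removed. Since $\alpha\ne1$, all nonzero terms have the same sign, and the term $l=0$ is nonzero. Hence $\varphi\ne0$. This is the asymmetry bias used in [12], [14]. By continuity, we can fix a small $\delta\ne0$ with $\gamma:=-\delta\varphi>0$.

**Step 2: transverse stability.** Equivariance and homogeneity give $\Phi'(\mathbf 1)=\theta(I-\mathbf 1\mathbf 1^T/n)$ for some $\theta$. Increasing $r_j$ alone increases the value $\alpha$ of $g_j$ and leaves the value $-1$ unchanged. The $j$th ratio in (8) has the form
$$\frac{\alpha a-(1-a)}{(\alpha^2c+1-c)^{1/2}},\qquad a,c\in[0,1].$$
Its derivative in $\alpha$ is a positive multiple of $a(1-c)+\alpha c(1-a)\ge0$. Thus $\theta\ge0$, and for $z\perp\mathbf 1$,
$$h(\mathbf 1+z):=-Q\Phi(\mathbf 1+z)=\gamma\mathbf 1-(n+\delta)\theta z+O(\|z\|^2).$$

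Let a bar denote the mean of the entries. For $r=\bar r(\mathbf 1+z)$ with $\bar r>0$, put $\mathcal V(r)=\bar r(1-\|z\|^2/\omega^2)$. For $\|z\|\le\omega$,
$$\langle\nabla\mathcal V,h\rangle=\bar h\Big(1+\frac{\|z\|^2}{\omega^2}\Big)-\frac{2\langle z,h\rangle}{\omega^2}\ge\gamma-O(\omega)\ge\frac\gamma2, \tag{9}$$
once $\omega>0$ is fixed small enough.

**Step 3: averaging.** Adam gives $r_t=r_{t-1}-\eta Qu_t$, where $u_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)$. By Cauchy–Schwarz and the condition on $\beta_1,\beta_2$, the $u_t$ are uniformly bounded. Hence $\|r_t-r_{t'}\|=O(|t-t'|)$.

Fix a block length $T$, let $R/T$ be large, and put $\beta=\max(\beta_1,\beta_2)$. Constants below do not depend on $t$, $T$ or $R$. Suppose that $\bar r_t>0$ and $\mathcal V(r_t)\ge R/2$. For $1\le s\le T$,
$$\frac{\hat m_{t+s}}{\bar r_t}=\sum_{l<s}a_l\,g(r_t/\bar r_t,b_{t+s-l})+O(\beta^s+T/R).$$
Indeed, replacing the residual by $r_t$ in the term of age $l$ costs $O(a_l(l+T)/R)$. Removing the older terms and the bias correction then costs $O(\beta^s)$. The same estimate holds for $\hat v_{t+s}/\bar r_t^2$, with $c_l$ and $g^2$.

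The true and truncated normalized second moments are bounded away from zero by their newest terms. The truncated sums use only batches independent of the history $\mathcal F_t$. Truncating (8) in the same way changes it by $O(\beta^s)$. Since $\epsilon/\bar r_t=O(1/R)$, we obtain
$$\mathbb E[u_{t+s}\mid\mathcal F_t]=\Phi(r_t)+O(\beta^s+T/R).$$

Along the block, $\nabla\mathcal V=O(1)$ and $\nabla^2\mathcal V=O(1/R)$. By (9),
$$\mathbb E[\mathcal V(r_{t+T})-\mathcal V(r_t)\mid\mathcal F_t]\ge\eta\gamma T/2-O(1)-O(T^2/R).$$
Choose $T$, and then $R$, large enough that the right side is at least $1$.

The block increments are bounded independently of $R$, and $\mathcal V(r_0)=R$. Apply Azuma's inequality to their martingale part, stopped when $\mathcal V$ first falls below $R/2$. The probability that $\mathcal V(r_{jT})<(R+j)/2$ for some $j$ is at most
$$\sum_{j\ge1}\exp\big(-c(R+j)^2/j\big),$$
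which tends to zero as $R\to\infty$. Outside this event, $\bar r_t\to\infty$. ∎

### F. Auxiliary Results

Throughout this section, $k=1$.

**Lemma 1.** If $d\ge3$ and every two-dimensional subspace is flat, then $K$ is ellipsoidal.

*Proof.* For a plane $V$ with $N=\Gamma f$, define $\Pi=P_V+\Gamma^TP_{V^\perp}$, where $P_V$ and $P_{V^\perp}$ are the orthogonal projectors. Then $\Pi$ is a linear projection onto $V$, and $\langle F(v),z-\Pi z\rangle=0$ for all $v\in V$ and $z\in\mathbb R^d$. Taking $v=\Pi z$ and using convexity gives $K(z)\ge K(\Pi z)$.

Each set $\{K\le s\}$ with $s>0$ is the unit ball of a norm, and $\Pi$ has norm one for it. By Fact 1, this set equals $\{\|z\|_{A_s}\le1\}$ for some $A_s\succ0$.

A norm-one projection in an inner product space is orthogonal, so $A_sV=(\ker\Pi)^\perp$ for every $s$. Thus $A_1^{-1}A_s$ preserves every plane, hence every line, and is scalar. All sublevel sets are therefore dilates of one ellipsoid. ∎

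**Lemma 2.** Let $B\notin\{n/2,n\}$, and let $V$ be a plane. Suppose that for all $x_1,\dots,x_n\in V$,
$$\mathbb Ef(x_b)=0\quad\Longrightarrow\quad\mathbb EN(x_b)=0. \tag{10}$$
Then $V$ is flat.

*Proof.* The substitution $x_i'=\big(\sum_lx_l-(n-B)x_i\big)/B$ is a bijection of $V^n$. The mean of $x'$ over $b^c$ equals $x_b$. Hence (10) for batch size $B$ is equivalent to (10) for batch size $n-B$. We may therefore assume $B<n/2$, and we put $\rho=B/(n-B)\in(0,1)$.

The map $f$ is the gradient of $K|_V$. It is odd, monotone and Lipschitz, and it vanishes only at $0$. Let $\nu>0$ be the minimum of $K$ on the unit sphere of $V$. By convexity, $K(z)\ge\nu\|z\|$ for $\|z\|\ge1$. We record three facts.

- If $\|f(z)\|<\nu$, then $\|z\|<1$, by (2). Consequently $f(z)\to0$ forces $z\to0$.
- Every $u\in V$ with $\|u\|<\nu$ is a value of $f$, since $K-\langle u,\cdot\rangle$ is coercive on $V$.
- For every $z$, the vector $\rho f(z)$ is a value of $f$, since $(1-\rho)K+\rho\big(K-\langle f(z),\cdot\rangle\big)$ is coercive on $V$.

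**Step 1: a candidate for $\Gamma$.** The range of $f$ has positive area. By Rademacher's theorem and the area formula, there is $a\in V$ at which $F|_V$ is differentiable and $S=f'(a)$ is invertible. As a Hessian of a convex function, $S$ is then symmetric positive definite. Put
$$\Gamma=N'(a)S^{-1},\qquad \Theta=N-\Gamma f.$$
Then $\Theta$ is odd, $\Theta'(a)=0$, and (10) holds with $\Theta$ in place of $N$.

Give $V$ the inner product $\langle u,u'\rangle_*=\langle u,S^{-1}u'\rangle$, and define
$$q(z)=\frac{\|\Theta(z)\|}{\|f(z)\|_*},\qquad z\ne0.$$
We must show that $q\equiv0$.

**Step 2: one exceptional sample.** Take $x_2=\dots=x_n=-z'$ and $x_1=Bz+(B-1)z'$. Then $x_b=z$ with probability $B/n$, and $x_b=-z'$ otherwise. By (10),
$$f(z')=\rho f(z)\quad\Longrightarrow\quad\Theta(z')=\rho\,\Theta(z).$$
In particular, $q(z')=q(z)$ for such nonzero pairs.

By the three facts above, every value of $q$ is therefore attained on the compact set $\{\rho\nu/2\le\|f\|\le\nu/2\}$. So $q$ has a finite maximum $q^*$. Applying the implication repeatedly to a maximizer gives nonzero points $v_j\to0$ with $q(v_j)=q^*$.

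**Step 3: two exceptional samples.** For $v,h\in V$, take
$$x_1=v+B(a-h-v),\qquad x_2=v+B(-a-h-v),\qquad x_3=\dots=x_n=v.$$
The batch mean has the following law.

| $b\cap\{1,2\}$ | $x_b$ | $n(n-1)\times$ probability |
|---|---|---|
| $\emptyset$ | $v$ | $p_0=(n-B)(n-B-1)$ |
| $\{1\}$ | $a-h$ | $p_1=B(n-B)$ |
| $\{2\}$ | $-a-h$ | $p_1$ |
| $\{1,2\}$ | $-v-2h$ | $p_2=B(B-1)$ |

Since $B<n/2$, we have $p_0>p_2\ge0$. By oddness, (10) says that
$$p_0f(v)=p_2f(v+2h)+p_1\big(f(a+h)-f(a-h)\big) \tag{11}$$
implies
$$p_0\Theta(v)=p_2\Theta(v+2h)+p_1\big(\Theta(a+h)-\Theta(a-h)\big). \tag{12}$$

For small $v\ne0$, equation (11) has a solution $h=O(\|f(v)\|)$. To see this, note that (11) is the stationarity condition on $V$ for
$$J(h)=\tfrac{p_2}2K(v+2h)+p_1\big(K(a+h)+K(a-h)\big)-p_0\langle f(v),h\rangle.$$
For small $h$, monotonicity of $f$ and differentiability at $a$ give
$$\langle\nabla J(h),h\rangle\ge p_1\langle Sh,h\rangle-(p_0-p_2)\|f(v)\|\,\|h\|.$$
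This is positive on the sphere $\|h\|=C\|f(v)\|$, for a large constant $C$ and all small $v$. The minimum of $J$ on the corresponding ball is therefore interior.

**Step 4: the maximum is zero.** Let $h_j$ be such a solution for $v_j$, and put $\varepsilon_j=\|f(v_j)\|_*$. Along a subsequence,
$$\frac{f(v_j)}{\varepsilon_j}\to\alpha,\qquad \frac{f(v_j+2h_j)}{\varepsilon_j}\to\beta,\qquad \frac{h_j}{\varepsilon_j}\to\zeta,\qquad \|\alpha\|_*=1.$$
Put $E=2p_1S\zeta$. Passing to the limit in (11), in the monotonicity inequality and in the Lipschitz bound gives
$$p_0\alpha=p_2\beta+E,\qquad \langle\beta-\alpha,E\rangle_*\ge0,\qquad \|\beta-\alpha\|\le2L_K\|\zeta\|.$$
If $E=0$, then $\zeta=0$ and $\beta=\alpha$, which forces $p_0=p_2$. Hence $E\ne0$.

Pairing the identity $p_2(\beta-\alpha)=(p_0-p_2)\alpha-E$ with $E$ gives $(p_0-p_2)\langle\alpha,E\rangle_*\ge\|E\|_*^2$. Thus $p_0\langle\alpha,E\rangle_*\ge\|E\|_*^2$, and
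$$\|p_2\beta\|_*^2=\|p_0\alpha-E\|_*^2\le p_0^2-\|E\|_*^2<p_0^2. \tag{13}$$

Finally, divide (12) by $\varepsilon_j$ and take norms. The left side equals $p_0q^*$. The last term tends to zero because $\Theta'(a)=0$. Since $\|\Theta\|\le q^*\|f\|_*$ everywhere, we obtain
$$p_0q^*\le q^*\|p_2\beta\|_*.$$
By (13), $q^*=0$. ∎

*Proof of Proposition 1.* The condition on $B$ implies $n\ge3$. By Lemmas 1 and 2, some plane $V$ contains vectors $g_1,\dots,g_n$ whose drift $D_0$ is nonzero and perpendicular to $V$. Choose a subspace $U$ of dimension $n-1$ with $V\subseteq U\subseteq D_0^\perp$.

For $c\in U^n$, define $K_c(v)=\mathbb EK(v+c_b)$. This function is convex and differentiable, and it is coercive uniformly over bounded $c$. For $c=g$, its gradient at $0$ is $D_0$. So $0$ minimizes it over $U$ but not over $\mathbb R^d$, and
$$\min_UK_c>\min_{\mathbb R^d}K_c. \tag{14}$$
Both sides are continuous in $c$. We may therefore fix affinely independent $c_1,\dots,c_n\in U$ satisfying (14).

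For $z\in U^\perp$, let
$$\phi(z)=\min_{v\in U}K_c(v+z),$$
and let $v_z$ be a minimizer. The function $\phi$ is convex. Each of its subgradients at $z$ is a subgradient of $K_c$ at $v_z+z$, and so is unique. Hence $\phi$ is continuously differentiable, with
$$\nabla\phi(z)=\nabla K_c(v_z+z)\in U^\perp.$$
By (14), $\nabla\phi(0)\ne0$.

For $z\ne0$, let $X(z)$ have rows $x_i=c_i+v_z+z$. These are affinely independent points of the affine subspace $U+z$, which misses the origin. Hence $X(z)$ has rank $n$. Moreover,
$$D(X(z))=\nabla\phi(z),\qquad X(z)D(X(z))=\langle z,\nabla\phi(z)\rangle\,\mathbf 1.$$

On a sufficiently small sphere about $0$ in $U^\perp$, the gradient $\nabla\phi$ does not vanish and $\langle z,\nabla\phi(z)\rangle$ takes both signs. A negative value gives $X_-$. The sphere is connected because $\dim U^\perp=d-n+1\ge2$. So the value zero is also attained, which gives $X_0$. ∎
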